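# Viscosity Solutions for Optimal Stopping of Feller Processes beyond Locally Compact State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Menoukeu-Pamen showed that, on a locally compact state space, the value function of a discounted optimal stopping problem for a Feller process is the unique bounded continuous viscosity solution of its Hamilton–Jacobi–Bellman (HJB) equation. We determine how far the assumption on the state space can be relaxed. Rewards are bounded and continuous, and a Feller process is a càdlàg Markov process whose law depends continuously on its starting point. Viscosity solutions are defined by pointwise contact with functions in the domain of the extended generator. We prove that uniqueness holds for every Feller process on a separable metric space if and only if the space is σ-compact and Polish. If the test functions and their images under the generator must be bounded, the condition becomes compactness. Finally, for stochastic evolution equations with Lipschitz coefficients in a separable Hilbert space, we show that uniqueness holds if and only if the linear semigroup is bounded below. In particular, it holds for the stochastic wave equation and fails for the stochastic heat equation.

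## 1. Introduction

The value function of an optimal stopping problem is seldom a classical solution of its HJB equation, so it is usually identified as a viscosity solution. When the state process is known only through its transition laws, the natural test functions are those in the domain of its generator. Palczewski and Stettner [16] proved existence of a viscosity solution in this sense. Dai and Menoukeu-Pamen [4] proved uniqueness for Feller semigroups on $C_0(E)$, where $E$ is locally compact, using any core together with the constants as test functions. For existence they also allow larger operators, which they call $a$-generators and define by a martingale property.

The proof in [4] uses no differential structure, and an $a$-generator makes sense on any metric space. This suggests asking whether local compactness is needed. The assumption excludes, for instance, every infinite-dimensional Hilbert space.

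Earlier work on general spaces does not answer this question. Costantini and Kurtz [2] use the same notion of solution for the linear resolvent equation on Polish spaces. They derive comparison from a range condition under the stronger, sequential definition of Feng and Kurtz [9], and note that the two definitions agree on compact spaces. Goldys, Nendel and Röckner [11] prove existence of viscosity solutions for convex semigroups on general state spaces. The uniqueness theorems in Hilbert spaces, from Crandall and Lions [3] to Gątarek and Święch [10] and Tang and Zhou [18], use additional test functions that need not belong to the domain of the generator.

In this paper we find the exact class of state spaces. We consider bounded continuous rewards and càdlàg Markov processes whose laws on path space depend continuously on the starting point. If $E$ is σ-compact and Polish, the comparison principle holds for each such process with a suitable $a$-generator (Theorem 4.1). Every other separable metric space carries a process for which, whatever the rewards, the equation has a continuum of bounded continuous viscosity solutions (Theorem 5.1). This is so even when the whole extended generator is used, so no $a$-generator acting on continuous functions restores uniqueness.

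The test class in Theorem 4.1 is larger than the one in [4], since the generator of a test function may be unbounded. For our class of processes this cannot be avoided: bounded test functions with bounded generator give uniqueness for all of them only when $E$ is compact (Theorem 5.2).

The obstruction is the following. In the absence of local compactness, every neighbourhood of a point $x$ may contain points that stay a fixed distance from $x$ but are carried to $x$ arbitrarily fast. A test function cannot tell such points from $x$. On a σ-compact Polish space this effect can be controlled by induction on an ordinal rank. On any other space it can be repeated at every scale, and it then produces a function that no test function touches on some closed invariant set.

The same mechanism occurs in standard models. For stochastic evolution equations with Lipschitz coefficients and linear semigroup $S(t)$, we prove that uniqueness holds exactly when $S(1)$ is bounded below (Theorem 6.2). For the stochastic heat equation the spurious solutions are smooth and Lipschitz. All our negative results concern pointwise contact with functions in the domain of the generator. They do not apply to sequential definitions, or to test functions subject only to a super- or submartingale inequality.

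Several tools are borrowed. The penalty method is due to Robin [17], and the plan of comparing viscosity solutions with classical ones built from it comes from [4]. The ordinal rank is the usual one for C-scattered spaces [19]. The counterexample uses Hurewicz's scheme [13] and Dugundji's partition of unity [7]. The iteration in Section 6 is modelled on the smooth variational principles of [1, 6].

Section 2 fixes the setting, and Section 3 proves existence. Section 4 proves uniqueness on σ-compact Polish spaces, and Section 5 shows that it fails on all other spaces. Section 6 treats stochastic evolution equations. Two standard arguments are written out in the appendices.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries

Let $(E,\rho)$ be a nonempty separable metric space. It is *Polish* if its topology is induced by some complete metric. We write $C(E)$ for the continuous real functions, $C_b(E)$ for the bounded ones and $\|\cdot\|$ for the supremum norm.

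Let $\Omega$ be the space of càdlàg paths in $E$ with the Skorokhod topology, and let $X$ be the coordinate process. We use two standard facts [8, Chapter 3]. A convergent sequence in $\Omega$ converges at almost every time. The paths in a compact subset of $\Omega$ stay in a common compact subset of $E$ on each bounded time interval.

**Definition 2.1** (Feller process). A *Feller process* on $E$ is a time-homogeneous Markov family $(\mathbf P^x)_{x\in E}$ of probability measures on $\Omega$ such that $\mathbf P^x(X_0=x)=1$ and $x\mapsto\mathbf P^x$ is weakly continuous.

On a locally compact space, the process of a conservative Feller semigroup on $C_0(E)$ has this property [8, Theorem 4.2.5]. The definition therefore includes the processes of [4].

Stopping times refer to the usual augmentation of the natural filtration. An expression containing the factor $e^{-a\tau}$ is zero on $\{\tau=\infty\}$. We put $\tau_U=\inf\{t\ge0:X_t\notin U\}$.

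**Lemma 2.2.** *Let $X$ be a Feller process and let $\varepsilon>0$.*

1. *If $U$ is an open neighbourhood of $x$, there are $t\in(0,1]$ and an open neighbourhood $U'$ of $x$ such that $\mathbf P^y(X_s\in U\text{ for all }s\le t)\ge1-\varepsilon$ for all $y\in U'$.*
2. *If $E$ is Polish, $a>0$ and $K_0$ is compact, there is a compact $K\supseteq K_0$ such that $\mathbf E^x[e^{-a\tau}\mathbf 1_{E\setminus K}(X_\tau)]\le\varepsilon$ for all $x\in K_0$ and all stopping times $\tau$.*

*Proof.* (1) The set $O_t=\{\omega:\overline{\omega([0,t])}\subseteq U\}$ is open in $\Omega$, so $y\mapsto\mathbf P^y(O_t)$ is lower semicontinuous. By right continuity of paths, $\mathbf P^x(O_t)\to1$ as $t\downarrow0$.

(2) Choose $t$ with $e^{-at}\le\varepsilon/2$. By Prokhorov's theorem the compact family $\{\mathbf P^x:x\in K_0\}$ is tight. Hence there is a compact $K\supseteq K_0$ which, under each of these laws, contains the path up to time $t$ with probability at least $1-\varepsilon/2$. ∎

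**Definition 2.3** (Extended generator). A function $\phi\in C(E)$ belongs to $D(\mathcal L)$ if there is $\mathcal L\phi\in C(E)$ such that $\phi(X_t)-\int_0^t\mathcal L\phi(X_s)\,ds$ is a local martingale under every $\mathbf P^x$. We use two subspaces $D_b\subseteq D_0\subseteq D(\mathcal L)$:

- $D_b$ consists of those $\phi$ for which $\phi$ and $\mathcal L\phi$ are bounded;
- $D_0$ is the linear span of the bounded $\phi$ for which $\mathcal L\phi$ is bounded above.

The function $\mathcal L\phi$ is unique. For $a>0$, integration by parts shows that the defining condition is equivalent to the local martingale property of
$$M^\phi_t=e^{-at}\phi(X_t)+\int_0^te^{-as}(a\phi-\mathcal L\phi)(X_s)\,ds .$$

**Remark 2.4.** In [4], an operator is an *$a$-generator* if the corresponding process $M^\phi$ is a uniformly integrable martingale for each $\phi$ in its domain. Thus every $a$-generator with domain and range in $C(E)$ is a restriction of $\mathcal L$.

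Moreover, $(\mathcal L,D_0)$ is an $a$-generator for every $a>0$. Indeed, if $\phi$ is bounded and $\mathcal L\phi\le C$, then $M^\phi$ is the sum of a bounded process and the increasing process $\int_0^te^{-as}(C-\mathcal L\phi)(X_s)\,ds$. By localization and monotone convergence the latter has an integrable limit, so $M^\phi$ is dominated by an integrable variable.

For $h\in C_b(E)$ and $\beta>0$, let $R_\beta h(x)=\mathbf E^x\int_0^\infty e^{-\beta t}h(X_t)\,dt$. The integral is a bounded continuous function on $\Omega$, so $R_\beta h\in C_b(E)$. The Markov property gives $R_\beta h\in D_b$ and $(\beta-\mathcal L)R_\beta h=h$.

### 2.2. Problem formulation

**Assumption 2.5.** $X$ is a Feller process on $E$, and the *data* $(a,f,g)$ satisfy $a>0$ and $f,g\in C_b(E)$.

The value function is
$$V(x)=\sup_\tau\mathbf E^x\Big[\int_0^\tau e^{-as}f(X_s)\,ds+e^{-a\tau}g(X_\tau)\Big],$$
where $\tau$ runs over all stopping times. The HJB equation is
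$$\min(aw-\mathcal Lw-f,\;w-g)=0.\tag{2.1}$$

The next result is the usual conclusion of the penalty method; compare [15, 17, 20].

**Theorem 2.6.** *Let Assumption 2.5 hold, let $E$ be Polish, and put $C_*=\max(\|f\|/a,\|g\|)$. For each $\lambda>0$ there is $v_\lambda\in D_b$ such that*
$$av_\lambda-\mathcal Lv_\lambda-f=\lambda(g-v_\lambda)^+,\qquad \|v_\lambda\|\le C_*,\qquad R_{a+\lambda}(f+\lambda g)\le v_\lambda\le V.\tag{2.2}$$
*As $\lambda\to\infty$, $v_\lambda\to V$ uniformly on compact sets. Moreover $V\in C_b(E)$, and*
$$Z_t=e^{-at}V(X_t)+\int_0^te^{-as}f(X_s)\,ds$$
*is a supermartingale under every $\mathbf P^x$.*

*Proof.* See Appendix A. ∎

We say that $\phi$ *touches $w$ from above* (respectively, *below*) at $x$ if $\phi(x)=w(x)$ and $\phi\ge w$ (respectively, $\phi\le w$) on $E$. The following is the definition of [4].

**Definition 2.7** (Viscosity solution). Let $D\subseteq D(\mathcal L)$. An upper (respectively, lower) semicontinuous $w:E\to\mathbb R$ is a *viscosity subsolution* (respectively, *supersolution*) of (2.1) *associated with $D$* if
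$$\min(a\phi-\mathcal L\phi-f,\;\phi-g)(x)\le0\quad(\text{respectively, }\ge0)$$
whenever $\phi\in D$ touches $w$ from above (respectively, below) at $x$. A *viscosity solution* has both properties.

Enlarging $D$ can only reduce the set of solutions. A uniqueness theorem is therefore strongest for small $D$, and a counterexample is strongest for $D=D(\mathcal L)$.

## 3. Existence of viscosity solution

Existence requires no compactness. The argument is essentially that of [4, 16].

**Theorem 3.1.** *Let Assumption 2.5 hold and let $E$ be Polish. Then $V$ is a viscosity solution of (2.1) associated with $D(\mathcal L)$.*

*Proof.* Let $\phi\in D(\mathcal L)$ satisfy $\phi(x)=V(x)$, and put $h=a\phi-\mathcal L\phi-f$. Then $Z_0=M_0^\phi$ under $\mathbf P^x$, and
$$e^{-at}(V-\phi)(X_t)=Z_t-M^\phi_t+\int_0^te^{-as}h(X_s)\,ds.\tag{3.1}$$

**(1) Supersolution.** Suppose $\phi\le V$. Since $V\ge g$, it suffices to exclude $h(x)<0$. In that case take a closed neighbourhood $U$ of $x$ on which $h$ is negative and bounded. Let $\tau$ be the minimum of $1$, $\tau_U$ and a localizing time for $M^\phi$, chosen so that $\mathbf P^x(\tau>0)>0$. At time $\tau$ the left side of (3.1) is nonnegative, while the right side has negative expectation. This is a contradiction.

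**(2) Subsolution.** Suppose $\phi\ge V$. It suffices to exclude the case where $V(x)>g(x)$ and $h(x)>0$.

In that case there are $\lambda_0$ and a closed neighbourhood $U$ of $x$ such that $v_\lambda>g$ on $U$ for all $\lambda\ge\lambda_0$. Otherwise $v_{\lambda_n}(x_n)\le g(x_n)$ for some $x_n\to x$ and $\lambda_n\to\infty$, contrary to uniform convergence on $\{x,x_1,x_2,\dots\}$. By (2.2) and bounded convergence, $Z_{t\wedge\tau_U}$ is a martingale. Shrink $U$ so that $h$ is positive and bounded on it. Then (3.1) gives a contradiction as before. ∎

## 4. Uniqueness of viscosity solution for σ-compact Polish state space

**Theorem 4.1** (Comparison principle). *Let Assumption 2.5 hold and let $E$ be σ-compact and Polish. Let $u$ be a viscosity subsolution that is bounded above and $v$ a viscosity supersolution that is bounded below, both associated with $D_0$. Then $u\le V\le v$.*

*Proof.* See Section 4.1. ∎

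Together with Theorem 3.1, this gives uniqueness.

**Corollary 4.2.** *Let Assumption 2.5 hold, let $E$ be σ-compact and Polish, and let $D_0\subseteq D\subseteq D(\mathcal L)$. Then $V$ is the only viscosity solution of (2.1) in $C_b(E)$ associated with $D$.*

An example of such a space that is not locally compact is a countably infinite family of half-lines joined at their endpoints, with the path metric. On locally compact spaces the theorem also covers processes whose semigroups do not preserve $C_0(E)$, for instance every non-explosive Markov chain on a countable discrete space.

### 4.1. Proof of Theorem 4.1

We first reduce comparison to two properties of the test class, and then verify them in turn.

**Step 1. Two sufficient conditions.** Let $D$ be either $D_b$ or $D_0$, and consider the convex cone
$$\mathcal P=\{p\in D:\ p\ge0,\ ap-\mathcal Lp\ge0\}.$$
The two properties are the following.

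**(A)** For all $x\in E$ and $\varepsilon>0$ there is a compact $K\ni x$ such that, for each closed $F$ disjoint from $K$, some $p\in\mathcal P$ satisfies $p\ge1$ on $F$ and $p(x)\le\varepsilon$.

**(B)** If $w:E\to\mathbb R$ is upper semicontinuous and $0<\sup w<\infty$, there is $p\in\mathcal P$ such that $w-p$ attains a positive maximum.

**Lemma 4.3.** *Let Assumption 2.5 hold and let $E$ be Polish. If* (A) *and* (B) *hold, then the conclusion of Theorem 4.1 holds for sub- and supersolutions associated with $D$.*

*Proof.* Suppose $u(x)>V(x)+(1+2C_*)\varepsilon$ for some $x$ and $\varepsilon>0$. Take $K$ from (A). By Theorem 2.6, the closed set $F=\{g-v_\lambda\ge\varepsilon\}$ misses $K$ when $\lambda$ is large. With the corresponding $p\in\mathcal P$, put $\phi=v_\lambda+\varepsilon+2C_*p$. Then
$$\phi\ge g,\qquad a\phi-\mathcal L\phi\ge f,\qquad\phi(x)<u(x).$$
By (B), there is $q\in\mathcal P$ such that $u-\phi-q$ attains a maximum $\delta>0$. The function $\psi=\phi+q+\delta\in D$ touches $u$ from above. But $\psi-g\ge\delta$ and $a\psi-\mathcal L\psi-f\ge a\delta$ everywhere, which contradicts the subsolution property.

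Now suppose $v(x)<V(x)$, and choose $\lambda$ with $v(x)<v_\lambda(x)$. By (B), there is $q\in\mathcal P$ such that $v_\lambda-v-q$ attains a maximum $\delta>0$, say at $y$. Then $\psi=v_\lambda-q-\delta$ touches $v$ from below at $y$. The supersolution property gives $\psi(y)\ge g(y)$, so $v_\lambda(y)>g(y)$. By (2.2), $(a\psi-\mathcal L\psi-f)(y)\le-a\delta$, a contradiction. ∎

**Step 2. Property (A).** For the rest of this section $E$ is σ-compact and Polish, and $D=D_0$.

Define closed sets $E^\alpha$, indexed by ordinals, as follows. Put $E^0=E$. Let $E^{\alpha+1}$ be the set of points of $E^\alpha$ that have no compact neighbourhood in $E^\alpha$. At limit ordinals take intersections. By Baire's theorem, every nonempty closed subset of $E$ has a point with a compact relative neighbourhood. Hence $E^\alpha$ is eventually empty.

The *height* of a closed set $F$ is the least $\alpha$ with $F\cap E^\alpha=\emptyset$. Note that
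$$\text{each }x\notin E^{\beta+1}\text{ has an open neighbourhood }U\text{ with }\overline U\cap E^\beta\text{ compact (possibly empty).}\tag{4.1}$$

The next lemma supplies a state-dependent replacement for the penalty parameter $\lambda$.

**Lemma 4.4.** *Let $F$ be closed and let $W\supseteq F$ be open. There is a nonnegative $c\in C(E)$, vanishing outside $W$, such that*
$$\mathbf P^y\Big(\int_0^{1\wedge\tau_W}c(X_s)\,ds\ge1\Big)\ge\frac12\tag{4.2}$$
*for all $y\in F$.*

*Proof.* The left side of (4.2) increases with $c$ and with $W$.

Suppose first that $F$ is compact. For $x\in F$ choose an open $U\ni x$ with $\overline U\subseteq W$, and take $t$ and $U'$ from Lemma 2.2(1) with $\varepsilon=1/2$. A nonnegative continuous function equal to $1/t$ on $U$ and to $0$ outside $W$ satisfies (4.2) on $U'$. A finite sum of such functions satisfies (4.2) on an open set containing $F$.

In general we use induction on the height $\alpha$ of $F$, the case $\alpha=0$ being trivial. Each $x\in F$ lies in $E^\beta\setminus E^{\beta+1}$ for some $\beta<\alpha$. By (4.1) and paracompactness, we can find open sets $W_i\subseteq W$ forming a locally finite family in $E$, closed sets $F_i\subseteq W_i$ with union $F$, and ordinals $\beta_i<\alpha$ such that $\overline{W_i}\cap E^{\beta_i}$ is compact.

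Apply the compact case to $F_i\cap E^{\beta_i}$ and $W_i$. It gives a function $c_i'$ that satisfies (4.2), with $W_i$ in place of $W$, on an open set $G_i\supseteq F_i\cap E^{\beta_i}$. The closed set $F_i\setminus G_i$ has height at most $\beta_i$, so the induction hypothesis gives a function $c_i''$ for this set and $W_i$. The sum $c=\sum_i(c_i'+c_i'')$ is locally finite, hence continuous, and has the required properties. ∎

**Lemma 4.5.** *Property* (A) *holds.*

*Proof.* Put $\kappa=\frac12e^{-a}(1-e^{-1})$. Take $K$ from Lemma 2.2(2), with $K_0=\{x\}$ and with $\kappa\varepsilon$ in place of $\varepsilon$. Let $F$ be closed and disjoint from $K$. Choose a continuous $g_0:E\to[0,1]$ that vanishes on $K$ and equals $1$ on an open set $W\supseteq F$. The value function $V_0$ for the data $(a,0,g_0)$ is continuous, takes values in $[0,1]$, equals $1$ on $W$ and satisfies $V_0(x)\le\kappa\varepsilon$.

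Take $c$ from Lemma 4.4, and put
$$A_t=\int_0^tc(X_s)\,ds,\qquad\phi(y)=\mathbf E^y\int_0^\infty e^{-at-A_t}(cV_0)(X_t)\,dt.$$
The inner integral lies in $[0,1]$, and its part beyond time $T$ is at most $e^{-aT}$. Its part up to time $T$ is continuous on $\Omega$ by dominated convergence, since a convergent sequence of paths stays in a compact set up to time $T$. Hence $\phi\in C_b(E)$.

By (4.2), for $y\in F$,
$$\phi(y)\ge e^{-a}\,\mathbf E^y\big[1-e^{-A_{1\wedge\tau_W}}\big]\ge\kappa .$$
Let $\sigma_r=\inf\{t:A_t>r\}$. A change of variable and optional sampling for the supermartingale $e^{-at}V_0(X_t)$ give, for all $y$,
$$\phi(y)=\int_0^\infty e^{-r}\,\mathbf E^y\big[e^{-a\sigma_r}V_0(X_{\sigma_r})\big]\,dr\le V_0(y).$$

By the Markov property,
$$N_t=e^{-at-A_t}\phi(X_t)+\int_0^te^{-as-A_s}(cV_0)(X_s)\,ds$$
is a martingale. Integration by parts yields
$$e^{-at}\phi(X_t)+\int_0^te^{-as}\big(c(V_0-\phi)\big)(X_s)\,ds=\phi(X_0)+\int_0^te^{A_s}\,dN_s .$$
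Thus $\phi\in D(\mathcal L)$ and $a\phi-\mathcal L\phi=c(V_0-\phi)\ge0$. In particular $\mathcal L\phi\le a$, so $\phi\in D_0$. The function $p=\phi/\kappa$ is as required. ∎

**Step 3. Property (B).**

**Lemma 4.6.** *Property* (B) *holds.*

*Proof.* Consider the pairs $(p,\gamma)$ with $p\in\mathcal P$ and $0\le\gamma<\sup(w-p)$. The pair $(0,0)$ is one of them. Choose such a pair for which the height $\alpha$ of the closed set $G=\{w-p\ge\gamma\}$ is least.

Fix $N>\sup w$, and choose $x$ and $\varepsilon>0$ with $(w-p)(x)>\gamma+N\varepsilon$. Take $K$ from (A). The set $K\cap G$ is compact and nonempty, so there is a largest $\beta$ for which it meets $E^\beta$. Clearly $\beta<\alpha$. By (4.1) and a finite covering, there is an open $U\supseteq K\cap G$ with $\overline U\cap E^\beta$ compact.

The closed set $G\setminus U$ misses $K$. Choose $q\in\mathcal P$ with $q\ge1$ on $G\setminus U$ and $q(x)\le\varepsilon$, and put $w'=w-p-Nq$. Then
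$$w'(x)>\gamma\ge0,\qquad\{w'\ge\gamma\}\subseteq U.$$

Suppose that $w'$ does not attain its supremum. By upper semicontinuity there is then $\gamma'\in[\gamma,\sup w')$ such that $w'<\gamma'$ on the compact set $\overline U\cap E^\beta$. The set $\{w'\ge\gamma'\}$ misses $E^\beta$, so its height is at most $\beta<\alpha$. The pair $(p+Nq,\gamma')$ thus contradicts the choice of $(p,\gamma)$. Hence $w'$ attains its supremum, which is positive. ∎

Lemmas 4.3, 4.5 and 4.6 prove Theorem 4.1.

## 5. Non-uniqueness of viscosity solution for other state spaces

### 5.1. Main results

**Theorem 5.1.** *For a nonempty separable metric space $E$, the following are equivalent.*

1. *$E$ is σ-compact and Polish.*
2. *The conclusion of Theorem 4.1 holds for every Feller process on $E$ and all data.*
3. *For every Feller process on $E$ and all data, $V$ is the only viscosity solution of (2.1) in $C_b(E)$ associated with $D(\mathcal L)$.*

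*If (1) fails, there is a Feller process on $E$ such that, for all data, (2.1) has a continuum of viscosity solutions $w\in C_b(E)$ associated with $D(\mathcal L)$ and satisfying $w\ge g$.*

The second result shows that $D_0$ cannot be replaced by $D_b$ in Theorem 4.1.

**Theorem 5.2.** *A nonempty separable metric space $E$ is compact if and only if, for every Feller process on $E$ and all data, $V$ is the only viscosity solution of (2.1) in $C_b(E)$ associated with $D_b$.*

### 5.2. Proof of the main results

We construct the counterexample on a sequence space and then transfer it to $E$.

Let $\mathcal N$ be the space of sequences $x=(x_1,x_2,\dots)$ of nonnegative integers, with the product topology. For $j\ge0$ write $x^{[j]}=(x_1,\dots,x_j,0,0,\dots)$. Call a subset of $\mathcal N$ *full* if it contains every sequence that is eventually zero.

**Lemma 5.3.** *Let $S\subseteq\mathcal N$ be full, and define $w\in C_b(S)$ by*
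$$w(x)=\sum_{k\ge1}(-1)^k2^{-k-x_k}.$$
*There is a Feller process on $S$ such that, for every $\phi\in D(\mathcal L)$, the function $w-\phi$ has no local maximum and no local minimum.*

*Proof.* **(1) The process.** Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean one. For $x\in S$ put
$$T_k^x=4^{-k-x_k}\xi_k,\qquad (Y^x_t)_k=x_k\,\mathbf 1\{t<T^x_1\wedge\dots\wedge T_k^x\}.$$
Thus the $k$th clock erases all coordinates from the $k$th onwards. Almost surely all $T^x_k$ are positive and $T^x_k\to0$. Hence $Y^x$ starts at $x$, takes values among the $x^{[j]}$ at positive times, and is càdlàg in $S$.

Suppose that $k$ is the least index whose clock has rung by time $t>0$. The state is then $x^{[k-1]}$. Given the past, the residual times of the first $k-1$ clocks are independent exponential variables with their original rates. These are also the rates of the first $k-1$ clocks for the starting point $x^{[k-1]}$, and the other clocks have no effect on a path with that starting point. This proves the Markov property.

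If $x$ and $y$ agree in their first $m$ coordinates, then so do $Y_t^x$ and $Y_t^y$ for all $t$. The process is therefore Feller.

**(2) Test functions vary too slowly.** Fix $\phi\in D(\mathcal L)$ and $x\in S$. By continuity there is $m\ge1$ such that $\phi$ and $\mathcal L\phi$ are bounded on
$$U=\{y\in S:y_j=x_j\text{ for }j\le m\}.$$
Let $C$ bound $|\phi|$ and $|\mathcal L\phi|$ on $U$, as well as the finitely many numbers $|\phi(x^{[j]})|$ with $j<m$.

Let $m<k<J$ and put $r=k+x_k$. Let $y\in U$ be obtained from $x^{[J]}$ by adding $1$ to the $k$th coordinate. The paths $Y^x$ and $Y^y$ leave $U$ at the same time $\zeta$. If $\zeta<\infty$, both are then at the same point $x^{[j]}$ with $j<m$. Since $T^y_k\le T^x_k$, they also coincide from time $T_k^x$ onwards. Hence
$$\mathbf P\big(Y^x_{t\wedge\zeta}\ne Y^y_{t\wedge\zeta}\big)\le\mathbf P(T^x_k>t)=\exp(-4^rt).$$

The local martingales of Definition 2.3, stopped at $t\wedge\zeta$, are bounded. Taking expectations with $t=3^{-r}$ gives
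$$|\phi(y)-\phi(x)|\le2C\,3^{-r}+2C\exp\big(-(4/3)^r\big).$$
For all large $k$ the right side is less than $2^{-r-2}$, whatever $J$ is. On the other hand,
$$w(y)-w(x)\to(-1)^{k+1}2^{-r-1}\qquad\text{as }J\to\infty .$$
So for each large $k$ we can choose $J$ such that $(w-\phi)(y)-(w-\phi)(x)$ is nonzero and has the sign $(-1)^{k+1}$. These points $y$ tend to $x$ as $k\to\infty$. Thus $x$ is neither a local maximum nor a local minimum of $w-\phi$. ∎

**Lemma 5.4** (Extension). *Let $T\subseteq E$ be closed and nonempty. Every Feller process on $T$ extends to a Feller process on $E$ with the following property. Let $(a,f,g)$ be data on $E$. Let $w\in C_b(T)$ satisfy $w\ge g|_T$ and be a viscosity solution on $T$, for the restricted data, associated with $D(\mathcal L)$ (respectively, $D_b$). Then $w$ extends to a viscosity solution in $C_b(E)$ associated with $D(\mathcal L)$ (respectively, $D_b$), and the extension majorizes $g$.*

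*Proof.* Put $d(x)=\rho(x,T)$. The sets $\{x\notin T:\rho(x,z)<2d(x)\}$, $z\in T$, form an open cover of $E\setminus T$. So there are a locally finite continuous partition of unity $(\theta_i)$ on $E\setminus T$ and points $z_i\in T$ such that $\rho(x,z_i)<2d(x)$ whenever $\theta_i(x)>0$. Write $\Pi h(x)=\sum_i\theta_i(x)h(z_i)$.

Starting from $x\notin T$, let the process wait for an exponential time of mean $d(x)$, jump to $z_i$ with probability $\theta_i(x)$, and then follow the given process on $T$. This defines a Markov family on $E$.

To check the Feller property, put $\mathbf Q^x=\sum_i\theta_i(x)\mathbf P^{z_i}$ for $x\notin T$ and $\mathbf Q^x=\mathbf P^x$ for $x\in T$. Then $x\mapsto\mathbf Q^x$ is weakly continuous on $E$. Let $\Gamma(x,t,\omega)$ be the path equal to $x$ on $[0,t)$ and to $\omega(\cdot-t)$ afterwards. The map $\Gamma$ is continuous at every point where $t>0$ or $\omega(0)=x$. The measure $\mathbf P^x$ is the law of $\Gamma(x,d(x)\xi,\omega)$, where $\omega$ has law $\mathbf Q^x$ and $\xi$ is an independent exponential variable of mean one. The continuous mapping theorem now gives the Feller property.

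Extend $w$ by
$$w(x)=\max\Big(g(x),\ \frac{d(x)f(x)+\Pi w(x)}{1+a\,d(x)}\Big),\qquad x\notin T.$$
The extension is bounded. It is continuous because $\Pi w(x)\to w(z)\ge g(z)$ as $x\to z\in T$. On $E\setminus T$ it satisfies
$$\min\Big(aw-\frac{\Pi w-w}{d}-f,\ w-g\Big)=0.\tag{5.1}$$

Let $\phi\in D(\mathcal L)$. Stopping at the first jump shows that $\mathcal L\phi=(\Pi\phi-\phi)/d$ on $E\setminus T$. Since $\Pi$ preserves order, (5.1) gives both viscosity inequalities there. The set $T$ is invariant, so $\phi|_T$ is a test function of the same class for the process on $T$, with generator $(\mathcal L\phi)|_T$. This gives both inequalities at points of $T$. ∎

The last ingredient is a form of Hurewicz's theorem that does not assume completeness.

**Lemma 5.5.** *If $E$ is not both σ-compact and Polish, then some closed subset of $E$ is homeomorphic to a full subset of $\mathcal N$.*

*Proof.* See Appendix B. ∎

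*Proof of Theorem 5.1.* By Theorem 4.1 and Corollary 4.2, (1) implies (2) and (3).

Suppose that (1) fails. Lemmas 5.3 and 5.5 give a closed set $T\subseteq E$, a Feller process on $T$ and $w\in C_b(T)$ with $|w|\le1$, such that no test function touches any of the functions $w+\beta$, $\beta\in\mathbb R$. All these functions are therefore viscosity solutions on $T$, for all data. Extend the process by Lemma 5.4. For $\beta\ge1+\|g\|$, the functions $w+\beta$ extend to distinct viscosity solutions on $E$ associated with $D(\mathcal L)$, hence also with $D_0$. This proves the last assertion and shows that (2) and (3) fail. ∎

*Proof of Theorem 5.2.* If $E$ is compact, then $D_b=D(\mathcal L)$ and Corollary 4.2 applies.

Otherwise $E$ contains an infinite closed discrete set $T=\{z_0,z_1,\dots\}$. Let $z_0$ be absorbing, and for $n\ge1$ let $z_n$ jump to $z_0$ at rate $n$. This is a Feller process on $T$, with
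$$\mathcal L\phi(z_n)=n\big(\phi(z_0)-\phi(z_n)\big),\qquad n\ge0 .$$
Take $f=0$ and $g\in C_b(E)$ with $g(z_0)=0$ and $g(z_n)=1$ for $n\ge1$. For $\beta\in[0,1)$ put $w_\beta(z_0)=\beta$ and $w_\beta(z_n)=1$ for $n\ge1$.

If $\phi$ touches $w_\beta$ from below at $z_n$, then $\mathcal L\phi(z_n)\le0$. Since $w_\beta\ge g\ge0$ on $T$, it follows that $w_\beta$ is a supersolution. The subsolution inequality holds at $z_n$ for $n\ge1$, because $w_\beta=g$ there. Every $\phi\in D_b$ satisfies $\phi(z_n)\to\phi(z_0)$, so none touches $w_\beta$ from above at $z_0$. Thus each $w_\beta$ is a viscosity solution on $T$ associated with $D_b$, and Lemma 5.4 completes the proof. ∎

## 6. Applications to stochastic evolution equations

### 6.1. Main result

An infinite-dimensional Hilbert space is not σ-compact, so by Theorem 5.1 uniqueness fails for some processes on it. We now decide the question for processes that follow a linear semigroup over short times.

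**Assumption 6.1.** $E=H$ is a nonzero real separable Hilbert space with norm $|\cdot|$, and $(S(t))_{t\ge0}$ is a strongly continuous semigroup of bounded linear operators on $H$. The process $X$ is Feller, has continuous paths, and satisfies, for every $r>0$,
$$\lim_{t\downarrow0}\ \sup_{y\in H}\mathbf P^y\Big(\sup_{s\le t}|X_s-S(s)y|>r(1+|y|)\Big)=0.\tag{6.1}$$

**Theorem 6.2.** *Let Assumption 6.1 hold.*

1. *Suppose $\inf_{|x|=1}|S(1)x|>0$. Then, for all data, the conclusion of Theorem 4.1 holds with $D_b$ in place of $D_0$. In particular, if $D_b\subseteq D\subseteq D(\mathcal L)$, then $V$ is the only viscosity solution of (2.1) in $C_b(H)$ associated with $D$.*
2. *Suppose $\inf_{|x|=1}|S(1)x|=0$. Then there is a bounded Lipschitz function $w\in C^\infty(H)$ such that $\alpha w+\beta$ is a viscosity solution of (2.1) associated with $D(\mathcal L)$, for all $\alpha\ne0$, all $\beta\in\mathbb R$ and all data.*

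### 6.2. Proof of Theorem 6.2

Let $M\ge1$ bound the operator norms of $S(t)$ for $t\le1$.

*Proof of (1).* Since $S(1)=S(1-t)S(t)$, there is $m>0$ with $|S(t)z|\ge m|z|$ for all $t\le1$ and $z\in H$. By Lemma 4.3 and Theorem 3.1, it suffices to verify (A) and (B) for $D=D_b$.

**Step 1. Property (A).** Take $K$ from Lemma 2.2(2), with $K_0=\{x\}$ and with $\varepsilon/4$ in place of $\varepsilon$. Let $F$ be closed, nonempty and disjoint from $K$. Put
$$r=\operatorname{dist}(F,K)>0,\qquad g_0=\min\Big(1,\frac{3\operatorname{dist}(\cdot,K)}{mr}\Big).$$
For small $t$ we have $|S(t)z-z|\le mr/3$ for all $z\in K$, and hence
$$\operatorname{dist}(S(t)y,K)\ge\tfrac23m\operatorname{dist}(y,K)\qquad\text{for }y\in F.$$
The ratio $\operatorname{dist}(y,K)/(1+|y|)$ is bounded away from zero on $F$. So by (6.1), for small $t$ and all $y\in F$,
$$\mathbf P^y\big(|X_t-S(t)y|\le\tfrac13m\operatorname{dist}(y,K)\big)\ge\tfrac12 .$$
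On this event $g_0(X_t)=1$. Consequently $\lambda R_{a+\lambda}g_0\ge1/4$ on $F$ for large $\lambda$.

Let $v_\lambda$ be the corresponding penalty function for the data $(a,0,g_0)$. By (2.2) and the choice of $K$, the function $p=4v_\lambda$ belongs to $\mathcal P$, is at least $1$ on $F$, and satisfies $p(x)\le\varepsilon$.

**Step 2. A bound that is uniform in $x$.** Let $B\subseteq H$ be bounded and let $r>0$. We claim that there is $\delta>0$ with the following property. For every $x\in H$ there is a continuous $h:H\to[0,1]$ such that $q=aR_ah$ satisfies $q(x)\le\delta$, and $B\cap\{q\le4\delta\}$ is covered by finitely many sets of diameter at most $6Mr/m$.

By (6.1), choose $t_0\in(0,1]$ such that $\mathbf P^y(|X_t-S(t)y|\le r)\ge1/2$ for all $y\in B$ and $t\le t_0$. Put $\delta=(1-e^{-at_0})/10$. Given $x$, use tightness to choose a nonempty compact $K$ with
$$a\int_0^\infty e^{-at}\,\mathbf P^x(X_t\notin K)\,dt\le\delta,$$
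and let $h=\min(1,\operatorname{dist}(\cdot,K)/r)$. Then $q(x)\le\delta$.

If $y\in B$ and $\operatorname{dist}(S(t)y,K)\ge2r$ for all $t\le t_0$, then $q(y)\ge5\delta$. So if $y\in B$ and $q(y)\le4\delta$, the point $S(1)y$ lies within $2Mr$ of the compact set $\bigcup_{s\le1}S(s)K$. All these points $S(1)y$ lie in finitely many balls of radius $3Mr$. The preimage of each ball under $S(1)$ has diameter at most $6Mr/m$, which proves the claim.

**Step 3. Property (B).** Let $w$ be as in (B), and choose $x$ with $w(x)>0$ and $N>\sup w$. Apply (A) with $\varepsilon<w(x)/N$ and $F=\{\operatorname{dist}(\cdot,K)\ge1\}$. Replacing $w$ by $w-Np$, we may assume that $B=\{w\ge0\}$ is bounded.

Let $\delta_n$ be given by Step 2 for this $B$ and $r=1/n$. Choose $\eta_n>0$ such that
$$\sum_n\eta_n<\sup w,\qquad\sum_{j>n}\eta_j\le\eta_n\delta_n .$$
Put $w_1=w$. Given $w_n$, choose $x_n$ with $w_n(x_n)\ge\sup w_n-\eta_n\delta_n$. Take $q_n=aR_ah_n$ from Step 2 for $x_n$ and $r=1/n$, and put $w_{n+1}=w_n-\eta_nq_n$.

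The function $p=\sum_n\eta_nq_n=aR_a\big(\sum_n\eta_nh_n\big)$ belongs to $\mathcal P$. Since $0\le q_n\le1$, the number $s=\sup(w-p)$ is positive, and
$$s\ge(w-p)(x_n)\ge\sup w_n-3\eta_n\delta_n .$$
Also $w-p\le\sup w_n-\eta_nq_n$. Hence $(w-p)(y)\ge s-\eta_n\delta_n$ implies $q_n(y)\le4\delta_n$.

For each $n$, a maximizing sequence for $w-p$ therefore lies eventually in $B\cap\{q_n\le4\delta_n\}$. By Step 2 the sequence is totally bounded, so it has a convergent subsequence. By upper semicontinuity, $w-p$ attains the value $s$ at the limit. ∎

*Proof of (2).* Since $S(1)=S(1/n)^n$, no $S(1/n)$ is bounded below. Choose unit vectors $u_n$ with $|S(1/n)u_n|\le1/n$. Then $S(t)u_n\to0$ for every $t>0$. Any weak cluster point $u$ satisfies $S(t)u=0$ for all $t>0$, so $u=0$. Thus $u_n\to0$ weakly. Applying the Gram–Schmidt procedure to a sufficiently sparse subsequence, we obtain an orthonormal sequence $(e_n)$ with $S(t)e_n\to0$ for every $t>0$.

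We claim that, for every $\phi\in D(\mathcal L)$ and $x\in H$,
$$\lim_{n\to\infty}\phi(x+re_n)=\phi(x)\qquad\text{for all sufficiently small }r>0.\tag{6.2}$$
Let $U$ be a closed ball of radius $R>0$ about $x$ on which $|\phi|$ and $|\mathcal L\phi|$ are bounded by some $C$. Fix $0<r\le R/(3M)$ and put $y_n=x+re_n$. Given $\eta\in(0,R/3)$, choose $0<t\le\min(\eta,1)$ such that $|S(s)x-x|\le\eta$ for $s\le t$ and
$$\mathbf P^{y_n}\Big(\sup_{s\le t}|X_s-S(s)y_n|\le\eta\Big)\ge1-\eta\qquad\text{for all }n.$$
On this event $X$ stays in $U$ up to time $t$, and $|X_t-x|\le3\eta$ if $n$ is large. Since paths are continuous, $X_{t\wedge\tau_U}\in U$ in every case. Optional stopping gives $|\phi(y_n)-\mathbf E^{y_n}\phi(X_{t\wedge\tau_U})|\le Ct$, and therefore
$$\limsup_n|\phi(y_n)-\phi(x)|\le3C\eta+\sup_{|z-x|\le3\eta}|\phi(z)-\phi(x)|.$$
Letting $\eta\downarrow0$ proves (6.2).

Now define
$$Q(x)=\sum_n(-1)^n\langle x,e_n\rangle^2,\qquad w(x)=\frac{Q(x)}{1+|x|^2}.\tag{6.3}$$
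The function $w$ is smooth and Lipschitz, and $|w|<1$. Along even and odd $n$ respectively,
$$w(x+re_n)\to\frac{Q(x)+r^2}{1+|x|^2+r^2}>w(x),\qquad w(x+re_n)\to\frac{Q(x)-r^2}{1+|x|^2+r^2}<w(x).$$
By (6.2), $w-\phi$ has no local extremum for any $\phi\in D(\mathcal L)$. Since $D(\mathcal L)$ is a linear space, no test function touches $\alpha w+\beta$ when $\alpha\neq0$. ∎

### 6.3. Examples

Let $A$ generate $S(t)$, and consider
$$dX_t=(AX_t+b(X_t))\,dt+\sigma(X_t)\,dW_t .$$
Here $W$ is a cylindrical Wiener process, $b:H\to H$ is Lipschitz, and $\sigma$ is Lipschitz with values in the Hilbert–Schmidt operators. The mild solutions $X^y$ form a Markov family with continuous paths. The maximal inequality for stochastic convolutions and Gronwall's lemma give, for $t\le T$,
$$\mathbf E\sup_{s\le t}|X^x_s-X^y_s|^4\le C_T|x-y|^4,\qquad\mathbf E\sup_{s\le t}|X^y_s-S(s)y|^4\le C_T\,t\,(1+|y|)^4 ;$$
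see [5, Chapters 7 and 9]. Hence Assumption 6.1 holds.

The assumption also holds for every Ornstein–Uhlenbeck process whose stochastic convolution has continuous paths, because $X^y_t-S(t)y$ then does not depend on $y$. This covers the next two equations, which are posed on $(0,1)$ with Dirichlet conditions and additive space-time white noise [5, Chapter 5].

**Example 6.3** (Wave equation). For $u_{tt}=u_{\xi\xi}+\dot W$ on $H=L^2\times H^{-1}$, the operators $S(t)$ are unitary. For all data, $V$ is the unique bounded continuous viscosity solution associated with $D_b$.

**Example 6.4** (Heat equation). For $u_t=u_{\xi\xi}+\dot W$ on $H=L^2$, the functions $e_n(\xi)=\sqrt2\sin(n\pi\xi)$ satisfy $S(t)e_n=e^{-n^2\pi^2t}e_n\to0$. With these $e_n$, the explicit function (6.3) is a viscosity solution associated with $D(\mathcal L)$ for all data, and so is its sum with any constant.

**Remark 6.5.** In Example 6.4 the range condition holds in its strongest form, since $(a-\mathcal L)D_b=C_b(H)$. Yet the functions $\alpha w+\beta$ with $\alpha\ne0$ solve every linear equation $au-\mathcal Lu=h$ in the sense of [2, Definition 2.17]. The comparison result [2, Theorem 4.8], proved there for the sequential definition, therefore does not extend to the pointwise definition on Polish spaces.

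## Appendix A. Proof of Theorem 2.6

The map $v\mapsto R_{a+\lambda}(f+\lambda\max(g,v))$ is a contraction of $C_b(E)$ and preserves the closed ball of radius $C_*$. Its fixed point $v_\lambda$ lies in $D_b$ and satisfies all of (2.2), except possibly $v_\lambda\le V$.

For every stopping time $\tau$,
$$v_\lambda(x)=\mathbf E^x\Big[\int_0^\tau e^{-as}\big(f+\lambda(g-v_\lambda)^+\big)(X_s)\,ds+e^{-a\tau}v_\lambda(X_\tau)\Big].$$
The choice $\tau=\inf\{t:v_\lambda(X_t)<g(X_t)\}$ gives $v_\lambda\le V$, by right continuity. Dropping the penalty term for arbitrary $\tau$ gives
$$V(x)-v_\lambda(x)\le\sup_\tau\mathbf E^x\big[e^{-a\tau}(g-v_\lambda)^+(X_\tau)\big].$$
With $K_0$, $\varepsilon$ and $K$ as in Lemma 2.2(2), it follows that
$$\sup_{K_0}(V-v_\lambda)\le\sup_K\big(g-R_{a+\lambda}(f+\lambda g)\big)^++2C_*\varepsilon .$$

By Lemma 2.2(1) and a finite covering, $\mathbf E^yg(X_t)\to g(y)$ uniformly on $K$ as $t\downarrow0$. Hence the first term on the right tends to zero as $\lambda\to\infty$. Thus $v_\lambda\to V$ uniformly on compact sets, and $V$ is continuous because $E$ is metric. Finally, $Z$ is the bounded pointwise limit of the supermartingales $e^{-at}v_\lambda(X_t)+\int_0^te^{-as}f(X_s)\,ds$. ∎

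## Appendix B. Proof of Lemma 5.5

**(1) A closed set that is nowhere locally compact.** Let $\hat E$ be the completion of $E$. Let $O$ be the union of all open $U\subseteq\hat E$ such that $U\cap E$ is σ-compact and $U\setminus E$ is an $F_\sigma$ set in $\hat E$. By the Lindelöf property, $O$ has both properties itself. If $E\subseteq O$, then $E$ is σ-compact and is a $G_\delta$ set in $\hat E$, hence Polish. So $F=E\setminus O$ is nonempty, and it is closed in $E$.

Suppose that $x\in F$ has a compact neighbourhood $K$ in $F$. Choose an open $U\subseteq\hat E$ with $x\in U\cap F\subseteq K$. Then
$$U\cap E=(U\cap O\cap E)\cup(U\cap K),\qquad U\setminus E=\big((U\cap O)\setminus E\big)\cup\big(U\setminus(O\cup K)\big).$$
The first set is σ-compact and the second is $F_\sigma$. Thus $x\in O$, a contradiction.

**(2) Hurewicz's scheme** (compare [13, Theorem 7.10]; the idea goes back to [12]). For finite sequences $s$ of nonnegative integers, we choose points $x_s\in F$ and relatively open sets $U_s\subseteq F$ containing them, starting from $U_\emptyset=F$, so that:

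- $x_{s0}=x_s$;
- $\overline{U_{sn}}\subseteq U_s$ and $\operatorname{diam}U_{sn}\le2^{-|s|-n}$, where $|s|$ is the length of $s$;
- the sets $\overline{U_{sn}}$, $n\ge0$, are disjoint and form a locally finite family.

To do this, take a closed neighbourhood of $x_s$ in $F$ contained in $U_s$. It is not compact, so it contains distinct points $x_{s0}=x_s,x_{s1},x_{s2},\dots$ with no cluster point in $E$. Sufficiently small balls of $F$ about these points serve as the $U_{sn}$.

By induction, the family $(\overline{U_s})_{|s|=m}$ is disjoint and locally finite for each $m$. A locally finite union of closed sets is closed [14, §39], so
$$T=\bigcap_m\bigcup_{|s|=m}\overline{U_s}=\bigcap_m\bigcup_{|s|=m}U_s$$
is closed in $E$. Each $z\in T$ determines a unique $\pi(z)\in\mathcal N$ whose initial segments are the $s$ with $z\in U_s$. The sets $T\cap U_s$ are the preimages under $\pi$ of the cylinders of $\mathcal N$, and they form a base of $T$. Hence $\pi$ is a homeomorphism onto its image. This image is full, because $x_s\in T$ and $\pi(x_s)=(s,0,0,\dots)$. ∎
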